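# A Deterministic and Anonymous Sub-gradient Method for Delay Tolerant Networks with Arbitrary Recurrently Connected Meetings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a Delay Tolerant Network (DTN) can minimize a sum of local convex functions by taking sub-gradient steps and averaging their estimates when they meet. Convergence theorems for this method restrict mobility through bounded inter-meeting times, independence, a Markov structure or a similar hypothesis. We remove this restriction by changing only the moments at which the steps are taken.

We keep the usual assumptions: a minimizer exists, sub-gradients are bounded, step-sizes are square-summable but not summable, and weights are doubly stochastic with diagonal and nonzero entries bounded below. The participants in a meeting must also be able to compare counters. All estimates then converge to one minimizer for *every* meeting sequence in which the pairs that communicate infinitely often form a connected graph.

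The rule is deterministic and asynchronous. It uses no identifiers, no clock and no knowledge of the network size. It adds a counter and three scalars per node, and it relies on exact real arithmetic. A second rule, which encodes nothing in the digits of its variables, converges for non-increasing step-sizes whenever every partial sum of the local functions has a minimizer. We also show that no deterministic anonymous rule based on the meetings alone can succeed.

**Key-words:** delay tolerant networks, distributed optimization, sub-gradient method, anonymous networks

## 1 Introduction

Many performance metrics of a DTN are sums of costs known to individual nodes. The distributed sub-gradient method [2] is suited to optimizing them, because nodes need to communicate only when they happen to meet. Its weakness is long disconnection. A group that is cut off moves towards the minimizer of its own costs, and may undo all earlier progress.

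Existing analyses exclude this behavior through a mobility assumption. Inter-meeting times are bounded in [2], and meetings are i.i.d. in [3]. Masiero and Neglia [1] treat meetings driven by a stationary Markov chain, with synchronous updates. For asynchronous updates they propose step-sizes based on local counters, and they conjecture convergence. Aghajan and Touri [4] allow more general dependence, but require connectivity in conditional expectation over windows of fixed length.

Plain averaging needs much less: it suffices that the pairs communicating infinitely often form a connected graph. Optimization is known to be possible under this condition for special objectives. Lu, Tang, Regier and Bow [5] treat scalar, differentiable, strictly convex functions, and Wu and Lu [6] treat strongly convex ones. Pang's deterministic asynchronous dual ascent [7] also uses strong convexity, and his Example 3.1 shows a failure without it. A remark in [8, Sec. VI-A] proposes this connectivity condition for a primal-dual sub-gradient scheme with prescribed step-sizes. For the method studied here, Proposition 1 shows that prescribed step-sizes are not enough.

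In this report we remove both the mobility model and the synchrony from the convergence result of [1], for general non-smooth convex functions with bounded sub-gradients. The estimates still change only by averaging and by local sub-gradient steps. We add a local rule that decides when a node takes its next step.

- Theorem 1 proves convergence under Conditions 1–5 of [1] alone, in exact arithmetic.
- Proposition 4 gives rates for averaged estimates. On a compact set, with step-sizes $n^{-1/2}$, the error is $O(R^{-1/2})$ after $R$ rounds of connectivity. The constant depends on the meeting sequence.
- Theorem 2 proves convergence of a rule whose auxiliary variables use only linear updates and threshold tests. It needs non-increasing step-sizes and a minimizer for every partial sum of the costs.

With identifiers, nodes could wait for one another, as in a synchronizer [9]. Deterministic anonymous nodes cannot in general elect a leader or tell a group from the whole network [10]. Our rules therefore allow some groups to run in isolation for arbitrarily many steps, and the main task is to prove that those groups are harmless.

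Our counters are logical clocks in the sense of Lamport [11], and we eliminate leaders at meetings as is done in population protocols [12]. The idea of distinguishing anonymous nodes by their histories underlies the history trees of Di Luna and Viglietta [13], where the histories themselves are exchanged.

Sec. 2 fixes the model, and Sec. 3 presents the obstruction and the two rules. Secs. 4 and 5 analyze the rules, and Sec. 6 concludes.

## 2 Overview of the Distributed Sub-gradient Method

**Problem 1 (Global Optimization Problem).** Each of $M\ge2$ nodes knows a convex function $f_i:\mathbb R^N\to\mathbb R$. All know a nonempty closed convex set $\mathcal X$, possibly $\mathbb R^N$. Assuming that $f=\sum_i f_i$ attains its minimum $f^*$ on $\mathcal X$, find a minimizer.

The $k$-th meeting involves a nonempty set $V(k)$ of nodes. Its weight matrix $A(k)$ agrees with the identity in the rows and columns outside $V(k)$. The meeting *links* $i\ne j$ if $a_{ij}(k)+a_{ji}(k)>0$. Simultaneous disjoint meetings are listed in any order.

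Node $i$ holds an estimate $x_i\in\mathcal X$, which changes through two operations:

$$
\text{averaging: } x_i\leftarrow\sum_j a_{ij}(k)x_j,\qquad
n\text{-th step: } x_i\leftarrow\Pi\big(x_i-\gamma(n)d_i\big). \tag{1}
$$

Here $d_i\in\partial f_i(x_i)$ and $\Pi$ is the projection onto $\mathcal X$. For $\mathcal X=\mathbb R^N$, both operations are instances of the asynchronous iteration (9) of [1]. We keep the first five conditions of [1], without requiring symmetric weights:

1. $\gamma(n)>0$, $\sum_n\gamma(n)=\infty$ and $\sum_n\gamma(n)^2<\infty$;
2. all sub-gradients of the $f_i$ at points of $\mathcal X$ have norm at most $L$;
3. every $A(k)$ is doubly stochastic;
4. all diagonal entries and all nonzero entries of $A(k)$ are at least $\eta>0$;
5. the pairs linked infinitely often form a connected graph.

Nothing else is assumed about the meeting sequence. The Markov model of [1] satisfies Condition 5 almost surely. So do independent lazy simple random walks on $\mathbb Z^2$ that communicate when co-located, although their mean inter-meeting times are infinite.

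We use the following notation. Node variables are stacked as the rows of a matrix, so that $X$ has rows $x_i$. Matrix norms and inner products are those of Frobenius, and $\tau(n)=\sum_{s\le n}\gamma(s)$.

The *partition* of a finite list of meetings consists of the connected components of the graph of their links. We identify a partition with the orthogonal projector $P$ that averages over each of its blocks. The one-block partition is $J=\mathbf 1\mathbf 1^T/M$. By Condition 5, the meeting sequence splits into consecutive shortest segments with partition $J$, which we call *rounds*.

The *dissipation* of an averaging operation $Y\mapsto AY$ is

$$
\|Y\|^2-\|AY\|^2=\sum_i\sum_{j<l}a_{ij}a_{il}\|y_j-y_l\|^2 . \tag{2}
$$

It is at least $\eta^2\|y_i-y_j\|^2$ if $i$ and $j$ are linked. The next lemma is proved in Appendix A. Its constant does not depend on the number of meetings.

**Lemma 1.** *Assume Conditions 3 and 4. Let each of $Y_1,\dots,Y_t$ be obtained from its predecessor by a meeting matrix or by adding an increment, starting from $Y_0$. Let $P$ be the partition of these meetings, $\delta$ their total dissipation, and $E$ the sum of the norms of the increments. Put $K=M^3/\eta^2$.*

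*(a) If $E=0$, then $\|Y_0-PY_0\|^2\le K\delta$.*

*(b) In general, $\|Y_s-PY_0\|\le\sqrt K(\sqrt\delta+2E)$ for $0\le s\le t$.*

In particular, a round without increments takes $Y$ to a matrix $Y'$ with $JY'=JY$ and

$$
\|Y'-JY'\|^2\le(1-1/K)\,\|Y-JY\|^2 . \tag{3}
$$

## 3 Pacing the Steps in a DTN

We first show that a deterministic anonymous rule has to look at the optimization data. Consider pairwise meetings with weights $1/2$. Call a rule *blind* if it has the following form.

- All nodes run the same deterministic automaton, with any number of states, from the same initial state.
- At a meeting, the new state depends only on the node's own state and on that of its partner.
- The new state prescribes finitely many sub-gradient steps, with their non-negative sizes, before and after the averaging.

Prescribed step-size sequences and the rule $\gamma_i=1/n_i$ of [1] are blind.

**Proposition 1.** *For every blind rule there are four linear functions on $\mathcal X=[-1,1]$ and a meeting sequence satisfying Condition 5 such that the estimates, started at $0$, do not all converge to the unique minimizer.*

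*Proof.* Take $f_1=f_2=2\varepsilon x$ and $f_3=f_4=-\varepsilon x$ with $\varepsilon>0$, so that the minimizer is $-1$. In each time slot use one of the matchings $H=\{12,34\}$ and $H'=\{13,24\}$.

By induction, the four automata have the same state after each slot, and this state does not depend on the matchings chosen. Hence all nodes use the same total step-size $\sigma_t$ in slot $t$, and $\sigma_t$ depends only on the rule.

If $\sum_t\sigma_t<\infty$, choose $\varepsilon$ with $2\varepsilon\sum_t\sigma_t<1$. The estimates then stay away from $-1$. Otherwise, repeat $H$ until $x_3=x_4=1$, use $H'$ once, and continue in the same way. Condition 5 holds, and $x_3=1$ infinitely often. ∎

We now describe the protocol. Besides $x_i$, node $i$ keeps a counter $n_i$, a weight $v_i$, an estimate $r_i$ of the mean weight, and an account $q_i$. Initially $n_i=v_i=r_i=1$ and $q_i=0$. A node is a *leader* while $v_i>0$.

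Whenever node $i$ *steps*, it applies (1) with $n=n_i$, adds $c_i:=v_i-r_i$ to $q_i$, and increases $n_i$ by one. Meeting $k$ has three phases.

- **(a) Catching up.** Let $n$ be the largest counter in $V(k)$. Each participant with $n_i<n$ *retires*: it sets $r_i\leftarrow r_i-v_i$ and then $v_i\leftarrow0$. It then steps until $n_i=n$.
- **(b) Averaging.** The participants average $x$, $r$ and $q$ with the weights $A(k)$.
- **(c) Advancing.** Each participating leader with $q_i\le1$ steps once.

Phase (a) requires the participants to learn their largest counter. In a pairwise meeting this takes one exchange. The protocol is completed by one of the following two rules.

**Rule A (Fingerprints).** For $x\in\mathbb R^N$ put $\beta_0=1$. Let $\beta_1,\dots,\beta_{2N}$ be the integers $\lfloor n\xi\rfloor$, where $\xi$ runs through the positive parts and then the negative parts of the coordinates of $x$. Define

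$$
\varphi_n(x)=\sum_{l=0}^{2N}\beta_l\,2^{-((2N+1)n+l)^2}\ >0. \tag{4}
$$

A leader that takes its $n$-th step from the point $x_i$ also adds $\varphi_n(x_i)$ to both $v_i$ and $r_i$.

**Rule B (Net flows).** Weights are never increased. Node $i$ keeps two more vectors $z_i,w_i\in\mathbb R^N$, initially zero. In phase (b) it adds the change of $x_i$ to $z_i$, and $w$ is averaged with the other variables. At its $n$-th step it adds $z_i/\tau(n)$ to $w_i$. In phase (c) a leader steps only if, in addition, $\|w_i\|\le1$.

The idea is as follows. The numbers $c_i$ sum to zero over the network, and the accounts of an isolated group accumulate the group's total. This will force groups that stay isolated for many steps to hold their exact share of the total weight. Under Rule A, the leaders of such a group must then have nearly the same mean trajectory as all the leaders. Under Rule B, the group's net exchange with the other nodes must in addition be small.

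## 4 Extension to Arbitrary Mobility

Fix an execution under either rule, with Conditions 2–5 in force and $\gamma$ positive and bounded. The letter $C$ denotes finite constants that may depend on the execution, but not on any time index. The variable $z_i$, the total change of $x_i$ due to averaging, is used in the analysis of both rules.

The *level* of a meeting is the common counter of its participants in phase (b). We write $x_i(n)$, $c_i(n)$, $z_i(n)$ and so on for the values immediately before the $n$-th step of node $i$. A meeting involving $i$ precedes this step exactly when its level is at most $n$.

The variables $c_i$ and $z_i$ change only in phase (b), and their changes at any one meeting sum to zero. Hence, for every $n$ such that all nodes take an $n$-th step,

$$
\sum_i c_i(n)=0,\qquad \sum_i z_i(n)=0 . \tag{5}
$$

**Proposition 2 (Progress).** *Some node never retires, and all counters tend to infinity.*

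*Proof.* At every time some leader holds the largest counter in the network. Indeed, such a node does not retire, and the maximum increases only through a step of a leader. Since the set of leaders can only shrink, the first claim follows.

Suppose that one counter is bounded. Linked nodes have equal counters in phase (b). By Condition 5, all counters are therefore bounded, and eventually they all equal the same constant. From then on only averaging occurs.

By (5), we then have $\sum_iq_i=0$, and under Rule B also $\sum_iw_i=0$. By (3), these variables tend to zero. Thus a leader eventually steps in phase (c), a contradiction. ∎

Let $\Lambda\neq\emptyset$ be the set of nodes that never retire. All their steps occur in phase (c).

By Proposition 2, every level has finitely many meetings. We can therefore list the operations in *level order*: the meetings of level 1 in chronological order, the first steps of all nodes together, the meetings of level 2, and so on. A retirement is listed with the step that follows it. This preserves the order of the operations of each node, and hence all the values that the node computes.

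In level order, $\sum_iq_i=0$ throughout, by (5). Averaging does not increase $\max_i\|x_i\|$, and the $n$-th step moves $x_i$ by at most $L\gamma(n)$. Therefore

$$
\|x_i(n)\|+\|z_i(n)\|\le C\tau(n)\le Cn . \tag{6}
$$

For integers $1\le a<b$, the *window* $[a,b]$ is the part of the level order that leads from $X(a)$ to $X(b)$. It has length $b-a$. It contains the steps $a,\dots,b-1$ and the meetings of levels $a+1,\dots,b$. These meetings preserve sums over each block of the window's partition.

Call a partition *persistent* if it is the partition of arbitrarily long windows. By Condition 5, $J$ is persistent. There are finitely many partitions, so there is an integer $T\ge1$ such that **every window of length at least $T$ has a persistent partition**.

**Proposition 3 (Balance).** *The accounts $q_i$ are bounded. The weights have finite limits $v_i^\infty$, which are positive exactly on $\Lambda$. Every block $S$ of a persistent partition satisfies*

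$$
M\sum_{i\in S}v_i^\infty=|S|\sum_{i=1}^M v_i^\infty . \tag{7}
$$

*In particular, $S\cap\Lambda\ne\emptyset$.*

*Proof.* By (6), the integers in (4) are $O(n^2)$, so the increments of the weights are summable. This gives the limits.

In chronological order, $r$ evolves by averaging and by increments of finite total size, and $\sum_ir_i=\sum_iv_i$. Applying (3) from an arbitrarily late time on shows that
$$r_i\to\rho:=\frac1M\sum_jv_j^\infty>0 .$$

Thus, for large $n$, the $n$-th step of a node outside $\Lambda$ decreases its account. The $n$-th step of a node $i\in\Lambda$ starts with $q_i\le1$ and ends with $q_i\le1+v_i^\infty$. Averaging does not increase the largest account. Hence the accounts are bounded above in level order. They sum to zero in that order, so they are also bounded below.

Let $S$ be a block of the partition of a window $[a,b]$. The sum $\sum_{i\in S}c_i$ is constant during this window, so
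$$
\sum_{i\in S}\big(q_i(b)-q_i(a)\big)=(b-a)\sum_{i\in S}c_i(b).
$$
For a persistent partition we can let $b-a\to\infty$. This gives $\sum_{i\in S}(v_i^\infty-\rho)=0$, which is (7). ∎

As a consequence, no node takes more than $T$ steps in one catching-up phase. Otherwise it would form by itself a block of a persistent partition, although it is not in $\Lambda$.

We next collect two relations for the estimates. For $Y\in\mathcal X^M$ define
$$
F(Y)=\sum_if_i(y_i),\qquad \Phi_Y(n)=\|X(n)-Y\|^2+2\langle Y,Z(n)\rangle .
$$
By Condition 2, $F$ is Lipschitz on $\mathcal X^M$.

**Lemma 2 (Window Relations).** *Let $[a,b]$ have partition $P$. Let $g=\sum_{s=a}^{b-1}\gamma(s)$, and let $\delta$ be the total dissipation of $X$ in the window. Every matrix of estimates $X'$ that occurs in the window satisfies*

$$
\|X'-PX(a)\|\le C(\sqrt\delta+g). \tag{8}
$$

*Moreover, for every $Y\in\mathcal X^M$,*

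$$
\Phi_Y(b)+\delta+2\sum_{s=a}^{b-1}\gamma(s)\big(F(X(s))-F(Y)\big)\le\Phi_Y(a)+ML^2g^2 . \tag{9}
$$

*Proof.* Inequality (8) is Lemma 1(b) with $E\le\sqrt M Lg$.

An averaging operation adds $AX-X$ to both $X$ and $Z$. It therefore changes $\|X-Y\|^2+2\langle Y,Z\rangle$ by exactly $\|AX\|^2-\|X\|^2$. A step leaves $Z$ unchanged and satisfies
$$
\|\Pi(x_i-\gamma d_i)-y_i\|^2\le\|x_i-y_i\|^2-2\gamma\big(f_i(x_i)-f_i(y_i)\big)+L^2\gamma^2 .
$$
Summing over the window gives (9). ∎

We call $[jT,(j+1)T]$, for $j\ge1$, the $j$-th *short window*. Its quantities are denoted by $P_j$, $g_j$ and $\delta_j$. Under Condition 1, $\sum_jg_j^2\le T\sum_n\gamma(n)^2<\infty$.

**Theorem 1.** *Under Conditions 1–5 and Rule A, for all initial estimates in $\mathcal X$, the estimates of all nodes converge to the same minimizer of $f$ on $\mathcal X$.*

*Proof.* We first compare the blocks of persistent partitions. Let $S$ be such a block. For $i\in\Lambda$, definition (4) gives
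$$v_i^\infty=1+\sum_{p\ge2N+1}\beta_{i,p}2^{-p^2},$$
where $\beta_{i,p}$, for $p=(2N+1)n+l$, is the integer $\beta_l$ computed from $x_i(n)$. So (7) has the form $\sum_{p\ge0}\alpha_p2^{-p^2}=0$ with integer coefficients. For $p\ge 2N+1$ these are
$$
\alpha_p=M\sum_{i\in\Lambda\cap S}\beta_{i,p}-|S|\sum_{i\in\Lambda}\beta_{i,p}=O(p^2).
$$

We apply Liouville's classical argument. The number
$$
\sum_{s\le p}\alpha_s2^{p^2-s^2}=-\sum_{s>p}\alpha_s2^{p^2-s^2}
$$
is an integer and tends to zero as $p\to\infty$. Hence all late partial sums of the series vanish, and $\alpha_p=0$ for all large $p$.

Taking $l=0$ gives $M|\Lambda\cap S|=|S||\Lambda|$. The other values of $l$ then show that, for large $p$, the integers $\beta_{i,p}$ have the same mean over $\Lambda\cap S$ as over $\Lambda$. Each coordinate of $x_i(n)$ is within $1/n$ of the difference of its two integers divided by $n$. Thus, for all large $n$,

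$$
\Big\|\frac1{|\Lambda\cap S|}\sum_{i\in\Lambda\cap S}x_i(n)-\frac1{|\Lambda|}\sum_{i\in\Lambda}x_i(n)\Big\|\le\frac{2\sqrt N}{n}. \tag{10}
$$

There are finitely many blocks, so one threshold on $n$ serves for all of them.

Inequality (8) bounds the disagreement inside each block of $P_j$, and (10) compares different blocks. For large $j$ and $jT\le s\le(j+1)T$ we obtain

$$
\max_{i,i'}\|x_i(s)-x_{i'}(s)\|\le C\big(\sqrt{\delta_j}+g_j+1/j\big). \tag{11}
$$

Now let all rows of $Y$ equal a minimizer $x^*$. By (5), $\Phi_Y(n)=\|X(n)-Y\|^2$. Fix a node $i$. In (9), replace $F(X(s))$ by $f(x_i(s))$ using (11), and apply $Cg_j\sqrt{\delta_j}\le\delta_j/2+C^2g_j^2/2$. For large $j$ this gives

$$
\begin{aligned}
\|X((j+1)T)-Y\|^2+\frac{\delta_j}2&+2\sum_{s=jT}^{(j+1)T-1}\gamma(s)\big(f(x_i(s))-f^*\big)\\
&\le\|X(jT)-Y\|^2+Cg_j\Big(g_j+\frac1j\Big).
\end{aligned}\tag{12}
$$

So far we have used only that $\gamma$ is positive and bounded. Under Condition 1, the last term of (12) is summable. Consequently $\|X(jT)-Y\|$ converges for every minimizer $x^*$, and

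$$
\sum_j\delta_j<\infty,\qquad \sum_s\gamma(s)\big(f(x_i(s))-f^*\big)<\infty . \tag{13}
$$

By (8) and (11), the oscillation of the estimates within a short window and their disagreement both tend to zero. The estimates are bounded and $\sum_s\gamma(s)=\infty$, so (13) gives a subsequence of $x_i(s)$ that converges to a minimizer. Choose that minimizer as $x^*$. Then the limit of $\|X(jT)-Y\|$ is zero.

Thus the whole level-ordered sequence converges to $Y$. The successive values of each $x_i$ are the same in level order and in chronological order, which completes the proof. ∎

The proof also yields rates. Let $R=R(k)$ be the number of rounds completed by meeting $k$. Consider the points at which node $i$ has evaluated a sub-gradient by then. Let $\hat x_i$ be their average weighted by the step-sizes, and $\bar x_i$ their plain average.

**Proposition 4 (Rates).** *Assume Conditions 2–5 and Rule A. As $k\to\infty$, with constants depending on the execution:*

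*(a) if $\gamma(n)=1/(\sqrt n\log(n+1))$, then $f(\hat x_i)-f^*=O(\log R/\sqrt R)$;*

*(b) if $\mathcal X$ is compact and $\gamma(n)=1/\sqrt n$, then $f(\bar x_i)-f^*=O(1/\sqrt R)$.*

*Proof.* See Appendix B. ∎

## 5 Pacing without Fingerprints

Rule A depends on arbitrarily remote digits of the weights. Rule B uses convexity instead. It gives no direct comparison such as (10), so we compare the estimates with points whose rows differ from block to block.

**Theorem 2.** *Assume Conditions 1–5, with $\gamma$ non-increasing. Suppose that $\sum_{i\in S}f_i$ attains its minimum on $\mathcal X$ for every nonempty set $S$ of nodes, as is the case when $\mathcal X$ is compact. Under Rule B, for all initial estimates in $\mathcal X$, the estimates of all nodes converge to the same minimizer of $f$ on $\mathcal X$.*

We first bound the net flow into an isolated group.

**Lemma 3.** *Under Rule B, if the window $[a,b]$ has partition $P$, then*

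$$
PZ(a)=PZ(b),\qquad \|PZ(b)\|\le\frac{C\tau(b)}{b-a}. \tag{14}
$$

*Proof.* We show first that $W(n)$ is bounded. By (6), the increments of $W$ in a short window have total norm at most $C$.

Put $W=W(jT)$ and $e=\|W-P_jW\|$. By Proposition 3, each block of $P_j$ contains a node of $\Lambda$, whose row of $W$ has norm at most 1. Therefore $\|W\|\le\sqrt M(1+2e)$. If $\|W\|\ge2\sqrt M$, this gives $e\ge\|W\|/(4\sqrt M)$.

By Lemma 1(a), the meetings of the window, applied without increments, reduce $\|W\|^2$ by at least $e^2/K$. With $\theta=(1-1/(16MK))^{1/2}<1$, we get
$$
\|W((j+1)T)\|\le\max\{2\sqrt M,\ \theta\|W(jT)\|\}+C .
$$
Hence $W(n)$ is bounded.

During $[a,b]$, averaging preserves $PZ$ and $PW$. Thus
$$PW(b)-PW(a)=PZ(b)\sum_{s=a}^{b-1}\frac1{\tau(s)},$$
and (14) follows. ∎

*Proof of Theorem 2.* For a partition $P$ define
$$
\operatorname{val}(P)=\min\{F(Y):Y\in\mathcal X^M,\ PY=Y\}.
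$$
The minimum exists by assumption. Let $D$ be the smallest value of a persistent partition. Since $J$ is persistent, $D\le f^*$.

In (9), replace $F(X(s))$ by $F(PX(a))$ using (8), and absorb the term $Cg\sqrt\delta$ as before. For every window this gives

$$
\Phi_Y(b)+\frac\delta2+2g\big(F(PX(a))-F(Y)\big)\le\Phi_Y(a)+Cg^2 . \tag{15}
$$

Note that $F(PX(a))\ge\operatorname{val}(P)$.

We also use the *long windows* $[b_m,b_{m+1}]$, where $b_m=Tm^2$. Denote their partitions, step sums and dissipations by $Q_m$, $h_m$ and $\Delta_m$. Since $\gamma$ is non-increasing and square-summable, $\gamma(n)=o(n^{-1/2})$ and $\tau(n)=o(n^{1/2})$. Together with (14), this gives

$$
h_m\to0,\qquad Q_mZ(b_m)\to0 . \tag{16}
$$

Let $\mathcal Q$ be the set of partitions that occur infinitely often among the $Q_m$. They are all persistent.

*Step 1: some $Q\in\mathcal Q$ has value $D$.* Let $D'\ge D$ be the smallest value in $\mathcal Q$. Choose a persistent $P$ and $Y=PY\in\mathcal X^M$ with $F(Y)=D$. By (14), there are arbitrarily large $n$ along which
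$$\langle Y,Z(n)\rangle=\langle Y,PZ(n)\rangle=o(\tau(n)).$$

For such an $n$, let $b_m\le n<b_{m+1}$. The changes of $Z$ and of $X$ differ only by the steps. Hence (8) gives $\|Z(b_{m+1})-Z(n)\|\le C(\sqrt{\Delta_m}+h_m)$, and therefore
$$
\Phi_Y(b_{m+1})+\frac{\Delta_m}2\ge2\langle Y,Z(n)\rangle-C\ge-o(\tau(n)).
$$

Sum (15) over the long windows $m_0,\dots,m$, where $Q_l\in\mathcal Q$ for all $l\ge m_0$. We obtain
$$
2(D'-D)\sum_{l=m_0}^mh_l\le o(\tau(n))+C\sum_{l=m_0}^mh_l^2 .
$$
The sum on the left is $\tau(n)+O(1)$. The sum on the right is $o(\tau(n))$, because $h_l\to0$. So $D'=D$.

*Step 2: the total dissipation is finite.* Take $Q\in\mathcal Q$ and $Y=QY\in\mathcal X^M$ with $F(Y)=D$. By (16), $\Phi_Y(b_m)\ge-o(1)$ along the indices with $Q_m=Q$.

Put $e_j=F(P_jX(jT))-D$. It is non-negative because $P_j$ is persistent. Summing (15) over the short windows up to these levels $b_m$ gives

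$$
\sum_j\delta_j<\infty,\qquad\sum_jg_je_j<\infty . \tag{17}
$$

*Step 3: $F(X(jT))\to D$.* By (8) and (17), $X(jT)-P_jX(jT)\to0$. Applying (8) also to the window $[jT,lT]$, we find a constant $C_1>0$ such that
$$
|e_l-e_j|\le C_1\sum_{j\le t<l}g_t+o(1)\qquad(j\to\infty),
$$
uniformly in $l\ge j$.

Suppose that $e_j\ge2\varepsilon>0$ for arbitrarily large $j$. For such a $j$, let $j'$ be the first index with $\sum_{t=j}^{j'}g_t>\varepsilon/(2C_1)$. If $j$ is large, then $e_l\ge\varepsilon$ for $j\le l\le j'$. Thus $\sum_{l\ge j}g_le_l\ge\varepsilon^2/(2C_1)$, which contradicts (17). Hence $e_j\to0$, and the claim follows.

*Step 4: the estimates converge.* Fix any $Q\in\mathcal Q$, and consider the indices $m$ with $Q_m=Q$. Along them, (8), (16) and (17) give $X(b_m)-QX(b_m)\to0$. By Step 3, $\operatorname{val}(Q)=D$.

Let $Y=QY\in\mathcal X^M$ be any point with $F(Y)=D$. By (15),
$$\Phi_Y((j+1)T)\le\Phi_Y(jT)+Cg_j^2,$$
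and the last term is summable. Along the indices considered, (16) gives $\Phi_Y(b_m)=\|X(b_m)-Y\|^2+o(1)$. Hence $\|X(b_m)-Y\|$ has a finite limit along these indices.

This subsequence of $X(b_m)$ is therefore bounded. Any cluster point $Y_Q$ of it satisfies $QY_Q=Y_Q$ and $F(Y_Q)=D$. Taking $Y=Y_Q$ shows that the subsequence converges to $Y_Q$.

The set $\mathcal Q$ is finite, and $X(b_{m+1})-X(b_m)\to0$ by (8). So all the $Y_Q$ equal one matrix $Y^\infty$. By (8) again, the whole level-ordered sequence converges to $Y^\infty$.

*Step 5: the limit is optimal.* By (17), the dissipation of individual meetings tends to zero. By (2), nodes that are linked infinitely often have equal rows in $Y^\infty$. By Condition 5, all rows equal one point $x\in\mathcal X$. Finally, $f(x)=F(Y^\infty)=D\le f^*$. ∎

## 6 Conclusions

Once its steps are paced, the distributed sub-gradient method needs no mobility model. Conditions 1–5 suffice for deterministic, anonymous and asynchronous nodes that compare counters at meetings and compute exactly. The statements hold for every admissible sequence, so they also cover meetings chosen by an adversary who sees the estimates.

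Three limitations remain. The constants in Proposition 4 are not uniform over meeting sequences. For Rule B we have no rate, and we do not know whether the assumption on partial sums can be removed. Rounding errors are not analyzed for either rule.

## A Proof of Lemma 1

Part (a) is a form of the sorted-gap argument of [14]. By (2), both sides are additive over columns and over blocks. It therefore suffices to consider one column $y$ and one block $S$ on which $y$ is not constant.

Sort the initial values on $S$, and let $\Gamma>0$ be the largest gap between consecutive values. If $\bar y_S$ is their mean, then $\sum_{i\in S}(y_i-\bar y_S)^2\le M^3\Gamma^2$.

Since $S$ is connected, there is a first meeting that links a node initially above the gap with a node initially below it. Until then, each side averages only within itself, so the two sides remain at least $\Gamma$ apart. By (2), this meeting dissipates at least $\eta^2\Gamma^2$ in the chosen column and block. This proves (a).

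For (b), let $\tilde Y_s$ be the trajectory from $Y_0$ with all increments set to zero, and let $\tilde\delta$ be its dissipation. Every meeting matrix $A$ is non-expansive and satisfies $AP=P$. Hence
$$
\|Y_s-PY_0\|\le E+\|\tilde Y_s-PY_0\|\le E+\|Y_0-PY_0\|\le E+\sqrt{K\tilde\delta}.
$$

The dissipation of one operation is $\|(I-A^TA)^{1/2}Y\|^2$. The square root of the total dissipation is therefore a seminorm of the trajectory. The difference $Y_s-\tilde Y_s$ is the sum of the responses to the individual increments. By telescoping, the response to an increment $U$ dissipates at most $\|U\|^2$. Thus $\sqrt{\tilde\delta}\le\sqrt\delta+E$. Since $K\ge1$, (b) follows. ∎

## B Proof of Proposition 4

We first show that, after meeting $k$,

$$
\min_i n_i\ge R(k)/C-C . \tag{18}
$$

Let $n$ be the largest counter at the start of a round. In each round, the set of nodes with counter at least $n$ gains a member, unless it already contains all nodes. After $M-1$ rounds, every counter is therefore at least $n$.

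If the maximum is still $n$, then all counters equal $n$, and no step occurs until the maximum increases. During this period $\sum_iq_i=0$ by (5), and $\|q\|\le C$ by Proposition 3. By (3), all accounts are at most 1 after a bounded number of further rounds. A leader then steps within one more round.

So the maximum increases at least once in every $C$ rounds, and the minimum reaches each value of the maximum within $M-1$ rounds. This proves (18).

For (a), Condition 1 holds. Convexity and (13) give $f(\hat x_i)-f^*\le C/\tau(n_i-1)$. The claim follows from (18), because $\tau$ is increasing and $\tau(n)\ge\sqrt n/\log(n+1)$.

For (b), recall that (12) holds for all positive bounded step-sizes, say for $j\ge j_0$. Put $u_j=\|X(jT)-Y\|^2$, which is bounded because $\mathcal X$ is compact. Multiply (12) by $\sqrt j$ and sum over $j_0\le j\le j_1$. Summation by parts gives
$$\sum_{j=j_0}^{j_1}\sqrt j\,(u_j-u_{j+1})\le C\sqrt{j_1}.$$
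In the $j$-th short window we have $\sqrt j\,\gamma(s)\ge(2T)^{-1/2}$ and $\sqrt j\,g_j(g_j+1/j)\le C/\sqrt j$. Therefore
$$
\sum_{s\le n}\big(f(x_i(s))-f^*\big)\le C\sqrt n .
$$
Convexity and (18) complete the proof. ∎
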